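# A Width-Dependent Exponent Determines When Efficient Learners Beat Kernels on Random Two-Layer Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many samples does an efficient algorithm need to learn a wide neural network with random weights? We study this question for two-layer networks with $p=d^\gamma$ neurons in dimension $d$ and Gaussian readouts. For a class of activations that includes ReLU and tanh, and every $\gamma>1$ outside a discrete set, we locate the threshold at $n=p\,d^{k_\star/2}$. Here $k_\star$ is the first degree above $2\gamma$ at which the activation has a non-zero Hermite coefficient. Below the threshold, no polynomial of degree $d^{c}$ in the labels improves on kernel regression, even if the labels are noiseless and the coefficients depend arbitrarily on the inputs. Above it, a polynomial-time algorithm reaches arbitrarily small error. For ReLU the threshold is $d^{\gamma+\lceil\gamma\rceil}$, whereas about $d^{\gamma+1}$ samples suffice statistically.

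## 1 Introduction

A basic task in the theory of neural networks is to explain when learning features is better than using fixed ones. The standard benchmark is a two-layer teacher with random weights,

$$
f(x)=\frac1{\sqrt p}\sum_{j=1}^p a_j\,\sigma(w_j\cdot x),\qquad x\in\mathbb R^d. \tag{1}
$$

Two ways of learning it are well understood. Kernel regression ignores the neurons and fits one polynomial degree at a time, paying $d^k$ samples for degree $k$ (Ghorbani et al., 2021). Exhaustive search over networks needs only about $pd$ samples, but takes exponential time.

Much less is known about efficient feature learning. Sharp thresholds are available at constant width (Aubin et al., 2018). At width $p\asymp d$, Barbier et al. (2025) ask whether algorithms are blocked by a statistical-to-computational gap, and investigate this experimentally. For $p\gg d$, tensor methods learn from polynomially many samples (Awasthi et al., 2021), but to our knowledge the right polynomial has not been identified.

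There are two obstacles. The degree-$k$ part of $f$ is essentially the tensor $\sum_j a_jw_j^{\otimes k}$. For small $k$, this tensor is cheap to estimate, but has too many components to be decomposed efficiently. For large $k$, it can be decomposed, but is expensive to estimate. A learner sees all these tensors at once and may also transform the labels, so neither obstacle gives a lower bound by itself.

In this work, we show that the first decomposable degree sets the threshold. We prove a lower bound for low-degree estimators and give a polynomial-time algorithm with the same exponent. The resulting learning curve follows the kernel staircase up to the threshold and then drops to zero.

## 2 Setting, definitions, and related works

### 2.1 Target function

In eq. (1), the $w_j$ are uniform on the unit sphere and $a_j\sim\mathcal N(0,1)$. The activation $\sigma$ is fixed, continuous and polynomially bounded. We write $c_k=\mathbb E[\sigma(z)h_k(z)]$, where $z\sim\mathcal N(0,1)$ and the $h_k$ are the orthonormal Hermite polynomials.

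The learner knows $\sigma$ and $p$. It observes $X=(x_i)_{i\le n}$ and

$$
y_i=f(x_i)+\sqrt\Delta\,\xi_i,
$$

where $x_i$ is uniform on the sphere of radius $\sqrt d$, $\xi_i\sim\mathcal N(0,1)$, and $\Delta\ge0$ is fixed. All weights, inputs and noise variables are independent.

**High-dimensional limit —** We let $d\to\infty$ with

$$
p=d^{\gamma+o(1)},\qquad n=d^{\ell+o(1)},\qquad \gamma,\ell>0 .
$$

**Estimators —** The risk of $\hat f$ is $\mathbb E(\hat f(x_0)-f(x_0))^2$, where $x_0$ is a fresh input and the expectation includes the teacher. An estimator has *degree at most $D$* if

$$
\hat f(x_0)=\sum_{|\alpha|\le D}\hat f_\alpha(x_0;X)\,y^\alpha ,
$$

with arbitrary measurable coefficients that are square integrable in $x_0$. Let $\mathrm{MMSE}_D$ be the infimum of the risk over this class. The class contains every polynomial of degree $D$ in the full dataset. Kernel ridge regression, with any kernel, has degree one.

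### 2.2 The threshold exponent

**Definition 2.1.** The *first decomposable degree* and the *threshold exponent* are

$$
k_\star=\min\{k>2\gamma:\ c_k\ne0\},\qquad \ell_\star=\gamma+\frac{k_\star}2 .
$$

**Assumption 2.2.** We have $3\le k_\star<\infty$, and one of the following holds:

- (a) $k_\star-1<2\gamma$;
- (b) $k_\star-2<2\gamma$, and $\sigma(z)-(-1)^{k_\star}\sigma(-z)$ is a polynomial of degree at most $k_\star-2$.

Case (a) is the generic one. Case (b) covers activations whose Hermite coefficients vanish at every other degree by symmetry. Our two main results are as follows.

1. For $\ell<\ell_\star$, kernel regression is asymptotically optimal among estimators whose degree is a small power of $d$.
2. For $\ell>\ell_\star$, the network can be learned to any accuracy in polynomial time.

### 2.3 Examples, and related exponents

| Activation | Widths covered | $\ell_\star$ |
|---|---|---|
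| ReLU | $\gamma>1$, $\gamma\notin\mathbb N$ | $\gamma+\lceil\gamma\rceil$ |
| tanh | $\gamma>\frac12$, $\gamma-\frac12\notin\mathbb N$ | $\gamma+\lceil\gamma-\frac12\rceil+\frac12$ |
| all $c_k\neq0$ | $\gamma>1$, $2\gamma\notin\mathbb N$ | $\gamma+\frac12\lceil2\gamma\rceil$ |

For ReLU and $k\ge2$, $c_k$ is a non-zero multiple of $h_{k-2}(0)$, so it vanishes exactly at odd $k$. For tanh, every odd coefficient is non-zero because $\tanh'$ has a positive Fourier transform.

The statistical exponent is at most $\gamma+1$ when $\sigma$ is Lipschitz. Indeed, put the weights on an inverse-polynomial grid with $|a_j|\le d$, and clip outputs and labels at $\log d$. This class has log-cardinality $O(pd\log d)$. By Hoeffding's inequality, least squares over it has vanishing risk for $\ell>\gamma+1$.

The *information exponent* is the first $k\ge1$ with $c_k\neq0$ (Ben Arous et al., 2021). It equals one for both ReLU and tanh. The degree $k_\star$ is the information exponent that remains after all degrees up to $2\gamma$ are deleted, so it grows with the width.

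### 2.4 Further related works

Oko et al. (2024) study sums of $p$ polynomial ridge functions with information exponent $k\ge3$. They prove a correlational statistical query bound of order $pd^{k/2}$, and show that SGD succeeds with $\tilde O(pd^{k-1})$ samples when $p\lesssim\sqrt d$. Zhou et al. (2026) analyze SGD at extensive width. Daniely et al. (2023) learn random networks in polynomial time, with an exponent that grows with the accuracy.

Mondelli and Montanari (2019) derive hardness for certain polynomial activations from the conjectured hardness of overcomplete tensor decomposition. The closest result to ours is that of Wein (2023). He locates the low-degree threshold at rank $d^{k/2}$ for an exactly observed order-$k$ tensor with hypercube components, one of which is larger than the others. Our algorithm adapts his tensor networks on expander graphs, including his device of forbidding repeated edge labels. Carpentier and Verzelen (2026) study a related sample-complexity question for Gaussian mixtures with more groups than dimensions.

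Our lower bound uses the Jensen and cumulant argument of Schramm and Wein (2022). It also uses the expansion of a weak neuron's signal in powers of its activation, which Defilippis et al. (2026) developed for noisy single-index models and committee machines with $d\to\infty$ before $p\to\infty$. The cost $d^{k/2}$ of a degree-$k$ signal is familiar from single-index models (Damian et al., 2024).

## 3 Optimality of kernels below the threshold

**Theorem 3.1.** *Under Assumption 2.2, let $\Delta\ge0$ and let $\ell<\ell_\star$ be a non-integer. There is $c>0$ such that, for every $1\le D\le d^c$,*

$$
\mathrm{MMSE}_D=\sum_{k>\ell}c_k^2+o(1).
$$

The best estimator of degree one is Gaussian process regression with the covariance kernel of $f$. The theorem says that raising the degree to $d^c$ gains nothing. Since $\ell_\star<k_\star$, the limiting risk is at least $c_{k_\star}^2>0$ throughout this regime.

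## 4 Efficient learning above the threshold

**Theorem 4.1.** *Suppose $3\le k_\star<\infty$ and $\ell>\ell_\star$, and let $\Delta\geq0$. There is a constant $C_0=C_0(\sigma,\gamma,\ell)$ with the following property. For every $\delta>0$, some estimator of degree $O_\delta(1)$ has risk at most $\delta$ for all large $d$, and can be evaluated at any test point in $O_\delta(d^{C_0})$ arithmetic operations.*

The exponent of the running time does not depend on the accuracy. Together, the two theorems give the learning curve.

**Corollary 4.2.** *Under Assumption 2.2, let $\ell\ne\ell_\star$ be a non-integer. If $D\to\infty$ and $D=d^{o(1)}$, then*

$$
\mathrm{MMSE}_D\longrightarrow
\begin{cases}\sum_{k>\ell}c_k^2,&\ell<\ell_\star,\\[2pt] 0,&\ell>\ell_\star.\end{cases}
$$

**Remark 4.3.** The threshold exceeds the parameter count by a factor $d^{k_\star/2-1}$, and its exponent is discontinuous in $\gamma$. A ReLU teacher of width $d^{3/2}$ is statistically learnable from about $d^{5/2}$ samples, while its threshold is $d^{7/2}$. As the width crosses $d^2$, the threshold jumps from $d^4$ to $d^5$.

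## 5 Sketch of proofs

Complete proofs are in Appendices B and C.

**Theorem 3.1 –** By exchangeability, it suffices to bound what the estimator learns about one neuron. We first show that, for low-degree polynomials, the other neurons hide it almost as well as Gaussian noise with the infinite-width covariance would. This holds even when $n\gg p$, where the labels are far from Gaussian.

We then split the neuron into a low-degree part and a remainder $s$. A low-degree component of degree $k$ is hidden when $d^{k/2}\ll p$, however many samples are available. The degree-$k$ component of $s^\beta$ is hidden when $n\ll p^\beta d^{k/2}$. The terms with $k=0$ would stop this argument at $n=p^2$, but they cancel because they do not depend on the neuron's direction. Under Assumption 2.2, the first remaining term to become large has $\beta=1$ and $k=k_\star$.

**Theorem 4.1 –** We contract independent estimates of $\sum_ja_jw_j^{\otimes k_\star}$ along a graph with $M$ vertices and $K$ free indices. The terms in which all vertices select the same neuron give $\sum_ja_j^Mw_j^{\otimes K}$. Both interference and sampling noise are negligible if every partition of the graph into $t$ parts cuts nearly $(t-1)k_\star/2$ edges.

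A chain of constant-size expanders has this property, and it can be contracted one link at a time. Finally, we approximate $a$ by a polynomial that contains only high odd powers. This recovers each degree of $f$ without extracting individual neurons.

## 6 Conclusion

For random two-layer networks, low-degree learners gain nothing over kernels until $n=p\,d^{k_\star/2}$. Beyond that point, a polynomial-time algorithm learns the whole function.

**Limitations.** Theorem 3.1 is unconditional for its class of estimators, but it is only evidence of hardness for general algorithms. General forms of the low-degree conjecture have counterexamples (Mao, 2026). Our proof uses Gaussian readouts and does not cover readouts of fixed magnitude. The thresholds are sharp only in the exponent, and the constant $C_0$ is large.

**Perspectives.** The critical widths, where the exponent jumps, remain open. So do activations with long gaps in their Hermite expansion, for which powers of the label may give a smaller exponent than $\ell_\star$.

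## Appendix A. Spherical harmonics

Norms $\|\cdot\|_q$ refer to probability measures, and tensor norms are Euclidean. Constants $C$ may change from line to line. They never depend on $d$ or $D$.

Let $N_k$ be the dimension of the spherical harmonics of degree $k$, and let $P_k$ be the Gegenbauer polynomial with $P_k(1)=1$. The sequence $N_k$ is nondecreasing, $N_k\ge(d/2k)^k$, and $N_k\sim d^k/k!$ for fixed $k$. We use three known facts.

**(H1)** A harmonic $g$ of degree $k$ satisfies $\|g\|_\infty\le\sqrt{N_k}\|g\|_2$. For $q\ge2$ it also satisfies $\|g\|_q\le(q-1)^{k/2}\|g\|_2$ (Beckner, 1992).

**(H2)** A ridge function expands as $\varphi(w\cdot x)=\sum_k\hat\varphi_k\sqrt{N_k}P_k(w\cdot x/\sqrt d)$, with $\sum_k\hat\varphi_k^2=\|\varphi\|_2^2$. For a harmonic $g$ of degree $k$, the Funk–Hecke formula gives

$$
\mathbb E_x[\varphi(w\cdot x)g(x)]=\hat\varphi_kN_k^{-1/2}g(\sqrt d\,w).
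$$

As $d\to\infty$, $\hat\sigma_k\to c_k$ for each fixed $k$, and $\|\sigma\|_2^2\to\sum_kc_k^2$.

**(H3)** If $k>\ell$ is fixed, the matrix $(P_k(x_i\cdot x_j/d))_{i,j\le n}$ differs from the identity by $o(1)$ in expected operator norm (Ghorbani et al., 2021, Proposition 3).

We say that $\varphi$ has *order at least $k_0$* if $\hat\varphi_k=0$ for all $k<k_0$.

**Lemma A.1.** *Let $\varphi$ have order at least $k_0\ge1$, and let $q\ge2$ be an integer with $2k_0q^2\le d$. For every $g\in L^2$,*

$$
\big\|\mathbb E_x[\varphi(w\cdot x)g(x)]\big\|_{L^q(w)}\le(2k_0q^2/d)^{k_0/2}\,\|\varphi\|_2\|g\|_2 .
$$

*Proof.* Let $g_k$ be the harmonic components of $g$. For $k_0\le k\le qk_0$, (H1) gives

$$
N_k^{-1/2}\|g_k\|_q\le(2qk/d)^{k/2}\|g_k\|_2 .
$$

For $k>qk_0$, interpolation between $L^2$ and $L^\infty$ gives

$$
N_k^{-1/2}\|g_k\|_q\le N_k^{-1/q}\|g_k\|_2\le(2qk_0/d)^{k_0}\|g_k\|_2 .
$$

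Both factors are at most $(2k_0q^2/d)^{k_0/2}$. Now sum (H2) over $k$ and apply Cauchy–Schwarz. ∎

## Appendix B. Proof of Theorem 3.1

For the upper bound, estimate each harmonic coefficient of $f$ of degree at most $\lfloor\ell\rfloor$ by its empirical average. This estimator is linear in $y$. Its variance is $O(d^{\lfloor\ell\rfloor}/n)=o(1)$, and its squared bias tends to $\sum_{k>\ell}c_k^2$.

For the lower bound we may take $\Delta=0$, since averaging an estimator over $\xi$ increases neither its degree nor its risk.

### B.1 Reduction to a correlation bound

Choose integers $L$ and $\nu$ as follows.

- If $\ell<2\gamma$, set $L=\lfloor\ell\rfloor$ and $\nu=1$.
- If $\ell\ge2\gamma$, set $\nu=1$ if Assumption 2.2(a) holds and $\nu=2$ otherwise. Set $L=k_\star-\nu$, so that $L<2\gamma$.

Let $k_1=L+\nu$. Let $s(w\cdot x)$ be the part of $\sigma(w\cdot x)$ of harmonic degree above $L$, and put $f_{>L}(x)=p^{-1/2}\sum_ja_js(w_j\cdot x)$.

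When $\nu=2$, the function $s$ has the parity of $k_\star$. Hence, in all cases, $s$ has order at least $k_1$ and $s^2-\mathbb Es^2$ has order at least $\nu$. By (H1), (H2) and the growth bound on $\sigma$,

$$
\|s\|_2^2\to\sum_{k>\ell}c_k^2,\qquad \|s\|_q\le(Cq)^C\quad(q\ge2).
$$

Define

$$
B=d^{L/2}+nd^{-k_1/2}+(nd^{-\nu/2})^{1/2}+(nd^{-1/2})^{1/3}.
$$

For some $\varepsilon>0$ and all large $d$,

$$
B\le d^{-\varepsilon}\min\{p,\ d^{k_1/2}\}. \tag{2}
$$

If $\ell<2\gamma$, this follows from $B\le4\sqrt n$ and $\ell<k_1$. Otherwise $k_1=k_\star>2\gamma$, and the four terms are polynomially smaller than $p$ because, respectively,

$$
L<2\gamma,\qquad \ell<\gamma+\tfrac{k_\star}2,\qquad \ell<2\gamma+\tfrac\nu2,\qquad \ell-\tfrac12<2\gamma+\tfrac12<3\gamma .
$$

The last inequality uses $2\gamma>k_\star-2\ge1$.

Put $\phi_w=(\sigma(w\cdot x_i))_{i\le n}$ and $\Sigma=\mathbb E_w\phi_w\phi_w^\top$. Then $\Sigma_{ij}=\sum_k\hat\sigma_k^2P_k(x_i\cdot x_j/d)$, and each degree contributes a positive semidefinite matrix. Since $k_\star>\ell$, (H3) shows that the event

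$$
\mathcal G=\{\Sigma\succeq\tfrac12c_{k_\star}^2I\}
$$

has probability $1-o(1)$. This event depends only on $X$.

We will prove that every $F=F(X,x_0,y)$ that has degree at most $D$ in $y$ and vanishes outside $\mathcal G$ satisfies

$$
|\mathbb E[Ff_{>L}(x_0)]|\le\eta_d\|F\|_2, \tag{3}
$$

where $\eta_d\to0$ does not depend on $F$. This suffices. Given $\hat f$, let $F$ be $\mathbf 1_{\mathcal G}$ times its projection onto harmonics of degree above $L$, evaluated at $x_0$. The risk of $\hat f$ is then at least

$$
\mathbb P(\mathcal G)\|s\|_2^2-2\eta_d\|F\|_2+\|F\|_2^2\ \ge\ \mathbb P(\mathcal G)\|s\|_2^2-\eta_d^2 .
$$

### B.2 The other neurons act as noise

Fix $X$ and let $Y=p^{-1/2}\sum_{j=2}^pa_j\phi_{w_j}$.

**Lemma B.1.** *Suppose $p\ge8D^4$. For every polynomial $G$ of degree at most $D$ on $\mathbb R^n$ and every $1\le m\le D$,*

$$
\big\|(\Sigma^{1/2})^{\otimes m}\,\mathbb E\nabla^mG(Y)\big\|\le2\sqrt{m!}\,(2D^2)^{m/2}\,\|G(Y)\|_2 .
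$$

*Proof.* Set

$$
e_0(a)=\sum_{i\le D}h_i(0)h_i(a),\qquad e_1(a)=\sum_{i\le D}h_i'(0)h_i(a).
$$

For a univariate polynomial $g$ of degree at most $D$, we have $\mathbb E[e_0g]=g(0)$ and $\mathbb E[e_1g]=g'(0)$. The functions $1$, $1-e_0$ and $e_1$ are pairwise orthogonal. Since $|h_i(0)|\le1$ and $h_i'=\sqrt i\,h_{i-1}$, we have $\|1-e_0\|_2^2\le D$ and $\|e_1\|_2^2\le D^2$.

Let $N=p-1$, and let $\mathsf MG(y)=\mathbb EG(y+a\phi_w/\sqrt p)$ be the operator that adds one random neuron. For $0\le j\le D$, define

$$
T_j=\big[\mathsf M^{N-m-j}(\mathsf M-1)^j\nabla^mG\big](0),\qquad \tau_j=\|(\Sigma^{1/2})^{\otimes m}T_j\| .
$$

For disjoint $I,J\subseteq\{2,\dots,p\}$ of sizes $m$ and $j$, let

$$
\Psi_{I,J}=\Big\langle T_j,\bigotimes_{i\in I}\phi_{w_i}\Big\rangle\prod_{i\in I}e_1(a_i)\prod_{i\in J}(1-e_0(a_i)).
$$

These variables are pairwise orthogonal, and $\mathbb E\Psi_{I,J}^2\le D^{2m+j}\tau_j^2$.

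In $\mathbb E[G(Y)\Psi_{I,J}]$, each index in $I$ differentiates $G$ once and removes its neuron. Each index in $J$ applies $\mathsf M-1$, and every other index applies $\mathsf M$. Therefore

$$
\mathbb E[G(Y)\Psi_{I,J}]=p^{-m/2}\tau_j^2 .
$$

There are at least $(p/2)^{m+j}/(m!\,j!)$ pairs $(I,J)$. Bessel's inequality and $j!\le D^j$ give

$$
\tau_j^2\le m!\,(2D^2)^m(2D^2/p)^j\,\|G(Y)\|_2^2 .
$$

The operator $\mathsf M-1$ lowers degrees, so it is nilpotent and $\mathsf M$ is invertible. Expanding $\mathsf M^m=(1-(1-\mathsf M^{-1}))^{-m}$ yields

$$
\mathbb E\nabla^mG(Y)=[\mathsf M^N\nabla^mG](0)=\sum_{j=0}^D\binom{m+j-1}{j}T_j .
$$

The binomial coefficient is at most $D^j$, and $\sum_j(2D^4/p)^{j/2}\le2$. ∎

### B.3 Isolating one neuron

Condition on $(X,x_0,a_1)$, with $X\in\mathcal G$, and put $\theta=a_1/\sqrt p$. The label vector is $Y+\theta\phi_{w_1}$. Let $G(y)=\mathbb E_wF(y+\theta\phi_w)$. By Jensen's inequality,

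$$
\|G(Y)\|_2^2\le\mathbb E[F^2\mid X,x_0,a_1].
$$

Define symmetric tensors $Q_m$ by the formal power series

$$
Q(t)=\frac{\mathbb E_w[s(w\cdot x_0)e^{t\cdot\phi_w}]}{\mathbb E_w e^{t\cdot\phi_w}}=\sum_{m\ge1}\langle Q_m,t^{\otimes m}\rangle .
$$

The constant term vanishes because $s$ is centered. On polynomials, translation by $\theta\phi_w$ is the operator $e^{\theta\phi_w\cdot\nabla}$. Thus

$$
\mathbb E[s(w_1\cdot x_0)F\mid X,x_0,a_1]=\mathbb E_Y[Q(\theta\nabla)G(Y)]=\sum_{m=1}^D\theta^m\langle Q_m,\mathbb E\nabla^mG(Y)\rangle. \tag{4}
$$

To apply Lemma B.1, we need to bound $(\Sigma^{-1/2})^{\otimes m}Q_m$. Let $\mathcal H$ be the space of polynomials of degree at most $L$ on the unit sphere. Let $r_w\in\mathcal H$ represent evaluation at $w$. Define

$$
\psi_w=\big(r_w,\ (s(w\cdot x_i))_{i\le n}\big)\in\mathcal H\oplus\mathbb R^n .
$$

The map $A:\mathcal H\to\mathbb R^n$, $Au=\mathbb E_w[u(w)\phi_w]$, satisfies $AA^*\preceq\Sigma$. Moreover, $Ar_w$ is the part of $\phi_w$ of degree at most $L$. Hence $\Sigma^{-1/2}\phi_w=\mathcal A\psi_w$, where $\mathcal A(u,b)=\Sigma^{-1/2}(Au+b)$ has operator norm at most $C$ on $\mathcal G$.

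Define $\tilde Q$ in the same way as $Q$, with $\psi_w$ in place of $\phi_w$. On $\mathcal G$,

$$
\|(\Sigma^{-1/2})^{\otimes m}Q_m\|=\|\mathcal A^{\otimes m}\tilde Q_m\|\le C^m\|\tilde Q_m\|. \tag{5}
$$

The tensor $\tilde Q_m$ is defined for every $(X,x_0)$ and does not depend on $a_1$.

### B.4 Bounding the cumulants

**Lemma B.2.** *For $1\le m\le d^{1/4}$ and large $d$, with $C$ independent of $m$,*

$$
\mathbb E_{X,x_0}\big[m!\,\|\tilde Q_m\|^2\big]\le d^{-k_1/2}\big((Cm)^CB\big)^m .
$$

*Proof.* **Centering.** Let $\mu(t)=\mathbb E_xe^{ts(w\cdot x)}$, which does not depend on $w$. Expand

$$
\frac{e^{ts(z)}}{\mu(t)}=\sum_{i\ge0}t^i\varphi_i(z).
$$

Then $\varphi_0=1$, $\varphi_1=s$ and $\varphi_2=(s^2-\mathbb Es^2)/2$. Every $\varphi_i$ with $i\ge1$ is centered.

Put $\Lambda=\|s\|_{4m^2}\le(Cm)^C$. For $i\le m$, the $i$-th coefficients of $\mu$ and $1/\mu$ are bounded in absolute value by $\Lambda^i$ and $(2\Lambda)^i$, respectively. Consequently,

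$$
\|\varphi_i\|_{4m}\le(4\Lambda)^i\qquad(i\le m). \tag{6}
$$

For $(u,t)\in\mathcal H\oplus\mathbb R^n$, let

$$
\Phi_w(u,t)=e^{\langle u,r_w\rangle}\prod_{i=1}^n\frac{e^{t_is(w\cdot x_i)}}{\mu(t_i)},\qquad \bar\Phi=\mathbb E_w\Phi_w .
$$

The factors $\mu(t_i)$ cancel in the ratio, so $\tilde Q=\mathbb E_w[s(w\cdot x_0)\Phi_w]/\bar\Phi$.

Up to degree $m$, we have $1/\bar\Phi=\sum_{i\le m}(1-\bar\Phi)^i$. This is a combination of the powers $\bar\Phi^j$, $0\le j\le m$, whose coefficients have absolute sum at most $2^{m+1}$. It therefore suffices to prove the bound for the degree-$m$ tensor $U_m$ of each series

$$
U=\mathbb E_{v_0,\dots,v_j}\Big[s(v_0\cdot x_0)\prod_{b=0}^j\Phi_{v_b}\Big],
$$

where the $v_b$ are independent uniform unit vectors.

**Factorization over samples.** In orthonormal coordinates $\zeta$ on $\mathcal H\oplus\mathbb R^n$, define a bilinear form with a formal parameter $\lambda$ by

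$$
\langle\zeta^\alpha,\zeta^{\alpha'}\rangle_\lambda=\alpha!\,\lambda^{|\alpha|}\,\mathbf 1_{\alpha=\alpha'} .
$$

The coefficient of $\lambda^m$ in $\langle U,U\rangle_\lambda$ is $m!\|U_m\|^2$. The form factorizes over disjoint sets of variables, and $\langle e^{\langle u,r\rangle},e^{\langle u,r'\rangle}\rangle_\lambda=e^{\lambda\langle r,r'\rangle}$.

Introduce independent copies $v_b'$ and average over the independent inputs. This gives

$$
\mathbb E[m!\|U_m\|^2]=\mathbb E_{v,v'}\Big[\rho\cdot[\lambda^m]\Big\{e^{\lambda\Gamma_0}\Big(1+\sum_{\beta\ge1}\lambda^\beta\Gamma_\beta\Big)^n\Big\}\Big], \tag{7}
$$

where

$$
\rho=\mathbb E_x[s(v_0\cdot x)s(v_0'\cdot x)],\qquad \Gamma_0=\sum_{b,b'}r_{v_b}(v'_{b'}),
$$

$$
\Gamma_\beta=\beta!\sum_{\substack{i_0+\dots+i_j=\beta\\ i_0'+\dots+i_j'=\beta}}\mathbb E_x\prod_{b=0}^j\varphi_{i_b}(v_b\cdot x)\,\varphi_{i_b'}(v_b'\cdot x)\qquad(\beta\ge1).
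$$

**Estimates.** Lemma A.1 gives $\|\rho\|_2\le Cd^{-k_1/2}$. Since $\|r_v\|_2^2=\dim\mathcal H$, (H1) gives $\|\Gamma_0\|_{2m}\le(Cm)^Cd^{L/2}$.

For $1\le\beta\le m$, the sum defining $\Gamma_\beta$ has at most $(m+1)^{2\beta}$ terms. In each term, choose $b$ with $i_b\ge1$. The function $\varphi_{i_b}$ has order at least $k_1$ if $\beta=1$, at least $\nu$ if $\beta=2$, and at least $1$ in all cases.

Condition on all directions other than $v_b$. Apply Lemma A.1 with $q=2m$, taking $g$ to be the product of the other factors. At most $2m$ of these are non-constant, so Hölder's inequality and (6) give $\|\varphi_{i_b}\|_2\|g\|_2\le(4\Lambda)^{2\beta}$. Hence

$$
\|\Gamma_\beta\|_{2m}\le(Cm)^{C\beta}\times
\begin{cases}d^{-k_1/2},&\beta=1,\\ d^{-\nu/2},&\beta=2,\\ d^{-1/2},&\beta\ge3.\end{cases}
$$

Set $V_1=|\Gamma_0|+n|\Gamma_1|$ and $V_\beta=n|\Gamma_\beta|$ for $\beta\ge2$. Since $B\ge1$, the definition of $B$ gives $\|V_\beta\|_{2m}\le((Cm)^CB)^\beta$.

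The series in braces in (7) is dominated coefficientwise by $(1-\sum_\beta\lambda^\beta V_\beta)^{-1}$. The $m$-th coefficient of the latter is a sum of $2^{m-1}$ products $V_{\beta_1}\cdots V_{\beta_l}$ with $\beta_1+\dots+\beta_l=m$. By Hölder's inequality, each product has $L^2$ norm at most $((Cm)^CB)^m$. Cauchy–Schwarz in (7) completes the proof. ∎

### B.5 Conclusion of the proof

By exchangeability, $\mathbb E[Ff_{>L}(x_0)]=\sqrt p\,\mathbb E[a_1s(w_1\cdot x_0)F]$. Combine (4), Lemma B.1 and (5), and then apply Cauchy–Schwarz over $(X,x_0,a_1)$:

$$
|\mathbb E[Ff_{>L}(x_0)]|\le2\sqrt p\,\|F\|_2\sum_{m=1}^D\Big(\frac{CD^2}p\Big)^{m/2}\big(\mathbb Ea_1^{2m+2}\big)^{1/2}\big(\mathbb E[m!\|\tilde Q_m\|^2]\big)^{1/2}.
$$

By Lemma B.2 and $\mathbb Ea_1^{2m+2}\le(3m)^m$, the right side is at most

$$
\sqrt p\;d^{-k_1/4}\,\|F\|_2\sum_{m\ge1}\Big(\frac{(CD)^CB}p\Big)^{m/2}.
$$

If $D\le d^c$ with $c$ small enough, (2) shows that the series is at most twice its first term. We obtain (3) with

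$$
\eta_d=2\big((CD)^CBd^{-k_1/2}\big)^{1/2},
$$

which tends to zero by (2). ∎

## Appendix C. Proof of Theorem 4.1

Write $k=k_\star$. Fix $\varepsilon>0$ such that $\gamma<k/2-3\varepsilon$ and $\ell>\gamma+k/2+3\varepsilon$. In this appendix, constants other than $C_0$ may depend on $\delta$.

### C.1 Empirical tensors

Choose $R$ disjoint blocks of $\lfloor d/R\rfloor$ coordinates, where $R$ is a constant fixed later. Write $x_e$ and $w_{j,e}$ for restrictions to block $e$. For a set $S$ of blocks and an odd integer $M$, define

$$
\Theta_{S,M}=\sum_{j=1}^pa_j^M\bigotimes_{e\in S}w_{j,e}.
$$

Multilinear monomials are harmonic and pairwise orthogonal, and they have $L^2$ norm at most one. By (H2), for $|S|=K$,

$$
\mathbb E_x\Big[\sigma(w\cdot x)\bigotimes_{e\in S}x_e\Big]=\lambda_K\bigotimes_{e\in S}w_e,\qquad \lambda_K=\hat\sigma_Kd^{K/2}N_K^{-1/2}\to\sqrt{K!}\,c_K .
$$

If $c_K\ne0$, a batch $\mathcal B$ of $\Theta(n)$ samples gives the estimator

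$$
\frac{\sqrt p}{\lambda_K|\mathcal B|}\sum_{i\in\mathcal B}y_i\bigotimes_{e\in S}x_{i,e}=\Theta_{S,1}+Z. \tag{8}
$$

Given the teacher, $Z$ is centered. By Cauchy–Schwarz and (H1), its conditional covariance is at most $C(p/n)\,\omega I$, where $\omega=\mathbb E[y^4\mid\text{teacher}]^{1/2}$.

Given $x$ and the $w_j$, the label is centered Gaussian with variance $\Delta+p^{-1}\sum_j\sigma(w_j\cdot x)^2$. Thus every fixed moment of $y$, and hence of $\omega$, is bounded. This has two consequences.

First, if $K<k$ and $c_K\ne0$, then $K\le2\gamma<\ell$. In that case $\mathbb E\|Z\|^2\le Cpd^K/n=o(p)$.

Second, outside an event whose probability decays faster than every power of $d$,

$$
\operatorname{Cov}(Z\mid\text{teacher})\preceq\kappa I,\qquad \kappa=d^{-k/2-2\varepsilon}. \tag{9}
$$

### C.2 The graphs

Call a multigraph *strong* if every partition of its vertices into $t$ parts has at least $(k/2-\varepsilon)(t-1)$ edges between different parts. A strong graph is connected, and it stays strong when edges are added.

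**Lemma C.1.** *Fix $r\ge1$. For every sufficiently large even $m$, there is a $k$-regular graph on $m$ vertices with $r$ vertex-disjoint marked edges whose removal leaves a strong graph.*

*Proof.* Let $\partial U$ be the number of edges leaving a vertex set $U$. For $k\ge3$, a random $k$-regular graph is $k$-edge-connected with probability tending to one (Wormald, 1981). With probability tending to one it also satisfies $\partial U\ge h\min(|U|,m-|U|)$ for all $U$, for a constant $h>0$ (Bollobás, 1988). Take such a graph, and mark $r$ edges at mutual distance greater than $2r/h$.

Consider a partition into $t\ge2$ parts. For a part $U$, let $b(U)$ be the number of unmarked edges leaving $U$ plus the number of endpoints of marked edges in $U$. Then $b(U)\ge\partial U\ge k$. The number of unmarked edges between parts is

$$
\tfrac12\sum_Ub(U)-r .
$$

If $t\ge r/\varepsilon$, this is at least $(k/2-\varepsilon)t$.

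Otherwise, the largest part $U$ has size at least $\varepsilon m/r\ge2r/h$. It suffices to show $b(U)\ge2r$, since the count is then at least $k(t-1)/2$. This is clear if $\partial U\ge2r$.

If $\partial U<2r$, expansion forces the complement of $U$ to have fewer than $2r/h$ vertices. Each of its connected components therefore meets at most one marked edge. Such a component contains at most two marked endpoints, and it sends at least $k-1\ge2$ unmarked edges to $U$. Hence $b(U)\ge2r$. ∎

Two disjoint strong graphs joined by at least $k$ edges form a strong graph. To see this, let $t_1$ and $t_2$ be the numbers of parts that meet the two graphs. If some part meets both, then $t-1\le(t_1-1)+(t_2-1)$. If none does, then $t-1=(t_1-1)+(t_2-1)+1$ and all joining edges are cut.

**The network.** Fix $K\ge k$ with $c_K\neq0$. Let $k'$ be the least integer such that $k'\ge k$, $k'\equiv K\pmod2$ and $c_{k'}\ne0$. At most two values of $k'$ occur as $K$ varies.

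Apply Lemma C.1 with $r=k'+1$ to get two graphs, called *gadgets*, of sizes $m$ and $m+2$. We choose $m$ independently of $K$, with $\varepsilon(m-1)\ge k/2$. A *leg* is a dangling half-edge. Build a chain of gadgets as follows.

1. In each gadget, cut $k'$ marked edges into $k'$ input and $k'$ output half-edges.
2. Join the inputs of the first gadget to a new vertex, the *root*.
3. Join the outputs of each gadget to the inputs of the next. The outputs of the last gadget are legs.
4. In $(K-k')/2$ gadgets, cut the remaining marked edge into two legs. In the others, keep it.

The network is connected, has no loops, and has $K$ legs. Counting legs, the root has degree $k'$ and every other vertex has degree $k$. The non-root vertices span a strong graph, which we call the *body*. By mixing the two gadget sizes, we can make the number $M$ of vertices any odd integer above some $M_0(K)$.

### C.3 Contracting the network

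**Proposition C.2.** *Fix $K\ge k$ with $c_K\ne0$, an odd $M\ge M_0(K)$, and a sufficiently large constant $R$. For every set $S$ of $K$ blocks, there is an estimator $\hat\Theta$ of degree $M$ with*

$$
\mathbb E\|\hat\Theta-\Theta_{S,M}\|^2=o(p).
$$

*The value $\langle\hat\Theta,\bigotimes_{e\in S}x_e\rangle$ can be computed in $O(d^{C_0})$ operations, with $C_0$ independent of $K$, $M$ and $R$.*

*Proof.* Assign the blocks of $S$ to the legs. Assign distinct other blocks to the edges, and let $E$ be the number of edges. At each vertex, place the estimator (8) for its incident blocks, using disjoint batches at different vertices. Contract along all edges and multiply by $R^E$. This defines $\hat\Theta$.

To evaluate it at $x$, contract each leg with $x_e$ and process the gadgets in order. Only a tensor of order $k'$ passes from one gadget to the next. The exponent of the cost therefore depends only on $\ell$, $k'$ and $m$.

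**Expansion.** Expand the contraction over labelings $\chi$ of the vertices by $[p]\cup\{*\}$. Label $j$ selects the term $a_j\bigotimes_ew_{j,e}$ of (8), and label $*$ selects $Z$. The constant labelings with values in $[p]$ contribute

$$
\sum_ja_j^M\prod_{\text{edges }e}\big(R\|w_{j,e}\|^2\big)\bigotimes_{e\in S}w_{j,e}.
$$

The product over edges tends to one in $L^2$, and $\mathbb Ea_j^M=0$. This sum is therefore within $o(p)$ of $\Theta_{S,M}$ in expected squared norm. Call all other labelings *bad*.

Their sum has polynomially bounded fourth moment, so the event on which (9) fails contributes $o(1)$. Given the teacher, the tensors $Z$ are independent and centered. Thus terms with different sets of starred vertices are orthogonal.

Fix the starred set $V_*$. Let $T_\chi$ be the tensor obtained by leaving the indices of the starred vertices uncontracted. Up to the readouts, it is a tensor product with one factor for each edge or leg $e$:

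- the scalar $w_{j,e}\cdot w_{j',e}$, if $e$ has two unstarred endpoints with labels $j$ and $j'$;
- the vector $w_{j,e}$, if $e$ has exactly one unstarred endpoint, with label $j$;
- an identity matrix, if $e$ has no unstarred endpoint.

By (9) and independence, the bad labelings with starred set $V_*$ contribute at most $C\kappa^{|V_*|}\,\mathbb E\|\sum_\chi T_\chi\|^2$.

**Orthogonality.** Suppose $\mathbb E\langle T_\chi,T_{\chi'}\rangle\ne0$. Changing the sign of a single $w_{j,e}$ preserves the law of the teacher. So each label occurs an even number of times among those that $\chi$ and $\chi'$ give to the unstarred endpoints of $e$.

If $e$ has exactly one unstarred endpoint, the labelings must agree there. Agreement then propagates along edges between unstarred vertices. Since the network is connected and has legs, $\chi=\chi'$.

**Size of one term.** Let $e_*$ count the edges and legs with no unstarred endpoint. Let $e_{\ne}$ count the edges joining different labels in $[p]$.

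The polynomial $\|T_\chi\|^2$ is nonnegative and homogeneous of even degree in each $w_j$. Its expectation can only increase if we replace $w_j$ by a vector with law $\mathcal N(0,I/d)$. The blocks are then independent, so $\mathbb E\|T_\chi\|^2\le Cd^{e_*-e_{\ne}}$. It remains to show that

$$
\sum_{\chi\text{ bad}}W(\chi)=o(p),\qquad W(\chi)=\kappa^{|V_*|}d^{e_*-e_{\ne}} .
$$

**Counting on the body.** Define $W_{\rm b}$ by the same formula on the body, treating the edges to the root as legs. A labeling partitions the body into $t_1$ classes of equal labels in $[p]$ and $t_2$ starred singletons. Let $t=t_1+t_2$, and let $\mathrm{cut}$ be the number of body edges between parts.

Counting half-edges at starred vertices gives $e_*-e_{\ne}=kt_2-\mathrm{cut}$. The labelings with a given partition and starred set thus have total weight at most

$$
p^{t_1}(\kappa d^k)^{t_2}\,d^{-\mathrm{cut}} .
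$$

Both $p$ and $\kappa d^k$ are at most $d^{k/2-2\varepsilon}$, and $\mathrm{cut}\ge(k/2-\varepsilon)(t-1)$. If $t_1\ge1$, the weight is at most $pd^{-\varepsilon(t-1)}$. If $t_1=0$, then $t\ge m$ and the weight is at most $d^{k/2-\varepsilon(m-1)}\le1$.

The number of partitions is constant. So the body labelings other than the constant ones with values in $[p]$ have total weight $o(p)$.

**Adding the root.** If the root is starred, then $W=\kappa W_{\rm b}$. If it has label $j$, then $W=d^{-i}W_{\rm b}$, where $i$ counts the neighbors of the root whose label is not $j$.

For any body labeling, summing over the root label multiplies $W_{\rm b}$ by at most $\kappa+k'+pd^{-k'}=O(1)$. For each of the $p$ constant body labelings, $W_{\rm b}=1$ and the bad root labels contribute at most $\kappa+pd^{-k'}=o(1)$. The total is $o(p)$. ∎

### C.4 Assembling the predictor

Choose $K_0$ with $\sum_{K>K_0}c_K^2\le\delta/4$. Let $M_0$ be an odd integer that exceeds $M_0(K)$ for every relevant $K\le K_0$.

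The measure $a^{2M_0}e^{-a^2/2}\,da$ has exponential moments, so polynomials are dense in its $L^2$ space. That space contains the even function $a^{1-M_0}$. Approximate this function by an even polynomial and multiply by $a^{M_0}$. We obtain a polynomial $\pi$ that contains only odd powers of degree at least $M_0$ and satisfies

$$
\mathbb E(a-\pi(a))^2\cdot\sum_Kc_K^2\le\delta/4 .
$$

Set $\pi_K(a)=a$ for $K<k$, and $\pi_K=\pi$ for $K\ge k$. Define

$$
\tilde f(x)=\frac1{\sqrt p}\sum_{j=1}^p\sum_{K\le K_0}\sqrt{K!}\,c_K\,\pi_K(a_j)\sum_{|S|=K}\prod_{e\in S}(w_{j,e}\cdot x_e).
$$

Given $x$, the contributions of different neurons to $f-\tilde f$ are independent and centered. The mean squared error therefore reduces to that of a single neuron.

The variables $w_e\cdot x_e$ converge jointly to independent $z_e\sim\mathcal N(0,1/R)$, and $w\cdot x$ converges with them to $\sum_ez_e$. All their moments are bounded. The multilinear part of $h_K(\sum_ez_e)$ is $\sqrt{K!}\sum_{|S|=K}\prod_{e\in S}z_e$, and its squared norm is $\vartheta_K=K!\binom RKR^{-K}\le1$. By orthogonality,

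$$
\lim_{d\to\infty}\mathbb E(f-\tilde f)^2=\sum_{K>K_0}c_K^2+\sum_{K\le K_0}c_K^2\Big[1-\vartheta_K+\vartheta_K\,\mathbb E(a-\pi_K(a))^2\Big].
$$

Since $\vartheta_K\to1$ as $R\to\infty$, we can fix $R$ so that this limit is at most $3\delta/4$. We also take $R$ large enough for Proposition C.2 to apply to every power that occurs in $\pi$.

The function $\sqrt p\,\tilde f$ is a fixed finite linear combination of the functions $\langle\Theta_{S,M},\bigotimes_{e\in S}x_e\rangle$. Replace each tensor by the estimator (8) if $|S|<k$, and by the estimator of Proposition C.2 otherwise. Call the resulting predictor $\hat f$.

Each tensor has expected squared error $o(p)$, and $\mathbb E_x\langle T,\bigotimes_ex_e\rangle^2\le\|T\|^2$ for every tensor $T$. Hence $\mathbb E(\hat f-\tilde f)^2=o(1)$. For large $d$, the predictor $\hat f$ has risk at most $\delta$, degree $O_\delta(1)$, and evaluation cost $O_\delta(d^{C_0})$. ∎
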